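# Matching Free Cumulants with Real-Rooted Polynomials: Critical Points, Gaps and a Logarithmic Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arizmendi, Garza-Vargas and Perales computed the infinitesimal distribution of real-rooted polynomials whose finite free cumulants equal, in each degree $d$, the first $d$ free cumulants of a compactly supported measure $\mu$. We study how much of this hypothesis can be met. Let $N_\mu(d)$ be the largest number of initial free cumulants of $\mu$ that a real-rooted polynomial of degree $d$ can match.

If the Cauchy transform of $\mu$ has a zero or a critical point off the support, then $N_\mu(d)=O(\log d)$. For measures with an almost everywhere positive density on finitely many intervals, we determine $\log d/N_\mu(d)$ up to $o(1)$. For a positive analytic density on one interval with square-root edges, we show that $N_\mu(d)$ has order $d$ if the Cauchy transform has no critical point, even on the cut.

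Finally, if the support has a gap, then all $d$ cumulants can be matched only when $d$ times the mass to the left of the gap is exponentially close to an integer. An example with irrational mass attains this rate.

## 1 Introduction

Finite free probability [MSS] treats real-rooted polynomials of degree $d$ as discrete versions of probability measures. Its cumulants $\kappa_1^d,\dots,\kappa_d^d$, introduced in [AP], are additive under the convolution $\boxplus_d$ and tend to the free cumulants $\kappa_n$.

Arizmendi, Garza-Vargas and Perales [AGVP] organized the finite moment-cumulant formula as a genus expansion in powers of $1/d$. They also proposed a canonical discretization of a compactly supported probability measure $\mu$ on $\mathbb R$. It is the monic polynomial $p_d(\mu)$ of degree $d$ with
$$\kappa_n^d(p_d(\mu))=\kappa_n(\mu),\qquad n=1,\dots,d.$$
They call $\mu$ an *$S$-real-rooted limit* if $p_d(\mu)$ is real-rooted for all $d$ in an infinite set $S\subset\mathbb N$. For $S=\mathbb N$, their Theorem 1.6 says that the $1/d$ correction to the root distribution has Cauchy transform
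$$G_{inf}=\frac{G''}{2G'}-\frac{G'}{G}=\frac{F''}{2F'},\tag{1.1}$$
where $G$ is the Cauchy transform of $\mu$ and $F=1/G$.

The examples in [AGVP] are built from Hermite and Laguerre polynomials. Campbell's normalized Appell polynomials [Cam] give a related freely infinitely divisible family. Other later works relax the exact matching: the cumulants may fluctuate at order $1/d$ in [APV], and Campbell and Jalowy [CJ] obtain every freely infinitely divisible law as a weak limit. To our knowledge, the extent to which exact matching is possible for a general measure has not been determined. We measure it by
$$N_\mu(d):=\max\{n\le d:\ \text{some real-rooted monic }p\text{ of degree }d\text{ has }\kappa_j^d(p)=\kappa_j(\mu)\text{ for all }j\le n\}.$$
The hypothesis of [AGVP, Theorem 1.6] is that $N_\mu(d)=d$ for all $d$.

**Obstructions.** Let $\|x\|$ be the distance from $x$ to $\mathbb Z$, and let
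$$Z_\mu:=\{z\in\mathbb C\setminus\operatorname{supp}\mu:\ G(z)G'(z)=0\}$$
be the set of poles of (1.1) off the support. A *gap mass* of $\mu$ is a number $\lambda=\mu((-\infty,x))\in(0,1)$ with $x\notin\operatorname{supp}\mu$.

**Theorem 1.1 (Two obstructions).** *Let $\mu$ be any compactly supported probability measure on $\mathbb R$.*

1. *If $Z_\mu\ne\emptyset$, then $N_\mu(d)=O(\log d)$.*
2. *If $\lambda$ is a gap mass, there is $C$ such that $N_\mu(d)\le C\log(d/\|d\lambda\|)$ for all $d\ge2$ with $d\lambda\notin\mathbb Z$.*

**Corollary 1.2 (Real-rooted limits).** *Let $\mu$ be a compactly supported $S$-real-rooted limit. Then $Z_\mu=\emptyset$, and for each gap mass $\lambda$ there is $c>0$ such that $\|d\lambda\|\le e^{-cd}$ for all large $d\in S$. If $S=\mathbb N$, the support of $\mu$ is connected. The set of all compactly supported real-rooted limits, with $S$ arbitrary, is nowhere dense in the weak topology.*

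Thus a gap mass of a real-rooted limit is rational or a Liouville number. Example 6.2 shows that irrational masses occur and that the exponential order cannot be improved.

**Sharp asymptotics.** Call $\mu$ *regular* if its support is a finite union of disjoint non-degenerate compact intervals and, on each such interval $I$,
$$\sup_I|P|\le e^{o(n)}\int_I|P|\,\mathrm d\mu\qquad\text{uniformly over polynomials }P\text{ of degree at most }n.$$
By the Remez inequality, this holds whenever $\mu$ has a density that is positive almost everywhere on these intervals.

Let $g$ be the Green function of the complement of the support, with pole at infinity. Put $\gamma:=\sup_{Z_\mu}g$, with $\sup\emptyset=0$. For the $j$-th gap of the support, let $\lambda_j$ be its gap mass and $h_j$ the maximum of $g$ on it.

**Theorem 1.3 (Logarithmic law).** *If $\mu$ is regular then, as $d\to\infty$,*
$$\frac{\log d}{N_\mu(d)}=\max\left\{\gamma,\ \max_j\frac{h_j\log d}{\log(d/\|d\lambda_j\|)}\right\}+o(1),\tag{1.2}$$
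*where the $j$-th term is zero if $d\lambda_j\in\mathbb Z$. In particular, if the support is one interval, then $N_\mu(d)/\log d\to1/\gamma\in(0,\infty]$.*

When $\gamma>0$, matching $n$ cumulants therefore requires degree at least $e^{\gamma n-o(n)}$, and on one interval this exponent is exact.

The next result shows that, without critical points, $N_\mu(d)$ can have the largest possible order. Suppose that $\mu$ has density $\rho(x)\sqrt{4-x^2}$ on $[-2,2]$, where $\rho$ is positive and real analytic on $[-2,2]$. The choice of interval is harmless, since $N_\mu$ is invariant under affine maps. The function
$$u(\zeta):=G(\zeta+1/\zeta),\qquad|\zeta|<1,$$
then extends holomorphically across the unit circle.

**Theorem 1.4 (Logarithmic or linear).** *Let $\mu$ have a density of this form.*

1. *If $u'$ has a zero in the open unit disc, and $r$ is the smallest modulus of such a zero, then $N_\mu(d)\sim\log d/\log(1/r)$.*
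2. *If $u'$ has no zero in the closed unit disc, then $N_\mu(d)\ge cd$ for some $c=c(\mu)>0$ and all $d$.*

In the remaining case, where the zeros of $u'$ closest to the origin lie on the unit circle, we prove only that $N_\mu(d)/\log d\to\infty$. We also do not determine when one can take $c=1$.

**Remark 1.5 (Infinitesimal distributions).** The proof of (1.1) in [AGVP] needs only that each fixed cumulant is eventually matched. By Theorem 1.3, every regular measure is therefore the limit of real-rooted polynomials with infinitesimal Cauchy transform (1.1), in the sense of moments. This holds even when (1.1) has non-real poles.

**Remark 1.6 (Relation to Chebyshev quadrature).** Matching moments instead of cumulants is the classical problem of equal-weight quadrature, studied by Bernstein, Kuijlaars, Kane and others; see [GP]. For every density in Theorem 1.4, the number of moments that $d$ nodes in $[-2,2]$ can match has order $d^{1/3}$ [GP, Theorem 1.1]. Neither of our two regimes appears there.

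Arithmetic effects do have precedents. Förster found a weight with a gap for which a linear number of nodes can suffice, although some exponentially large numbers of nodes fail; see [GP, Section 1]. Kuijlaars and McLaughlin [KM] showed that the zeros of Laguerre polynomials with negative parameter are sensitive to exponentially small distances of the parameter from $\mathbb Z$. This is the Marchenko–Pastur instance of the phenomenon in Corollary 1.2.

Section 2 collects background. In Section 3 we continue every term of the genus expansion analytically and bound its growth. Section 4 proves Theorems 1.1 and 1.3, and Section 5 proves Theorem 1.4. Section 6 contains the proof of Corollary 1.2 and two examples.

## 2 Preliminaries

**Notation.** We write $\mathcal P_n$ for the real polynomials of degree at most $n$, $\nu(f)$ for $\int f\,\mathrm d\nu$, and $\|f\|_X$ for $\sup_X|f|$. The semicircle law on $[-2,2]$ is denoted by $\sigma$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $d$.

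### 2.1 Finite free probability

Let $\Theta(s):=\sum_{n\ge1}\kappa_n(\mu)s^n/n$. This series converges near $0$, and $\Theta'(s)+1/s$ is the inverse function of $G$ near infinity. By the exponential formula, the coefficient-cumulant relation of [AP] (see [AGVP, Section 2.2]) is equivalent to
$$p_d(\mu)(z)=\frac{d!}{d^d}\,\frac1{2\pi i}\oint e^{d(zs-\Theta(s))}\,\frac{\mathrm ds}{s^{d+1}},\tag{2.1}$$
where the contour is a small circle around $0$.

The moment-cumulant formula, expanded by genus in [AGVP, Theorem 4.3], has the form
$$m_n(p)=\sum_{k=0}^{n-1}d^{-k}M_{n,k}\big(\kappa_1^d(p),\dots,\kappa_n^d(p)\big),\qquad1\le n\le d.$$
Here $m_n(p)$ is the $n$-th moment of the root distribution, and the polynomials $M_{n,k}$ do not depend on $d$. Set $M_{n,k}=0$ for $k\ge n\ge1$.

Put $\mu_0:=\mu$. For $k\ge1$, define a linear functional on polynomials by $\mu_k(1)=0$ and $\mu_k(x^n)=M_{n,k}(\kappa_1(\mu),\dots,\kappa_n(\mu))$. Let
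$$G_k(z):=\sum_{n\ge0}\mu_k(x^n)z^{-n-1},\qquad L_d:=\sum_{k\ge0}d^{-k}\mu_k.$$
The second sum is finite on each polynomial, and $L_d(x^n)=m_n(p_d(\mu))$ for $n\le d$.

The first $n$ cumulants, the first $n$ coefficients and the first $n$ moments of a monic polynomial of degree $d$ determine one another. Hence, for $n\le d$, we have $N_\mu(d)\ge n$ if and only if there are real numbers $x_1,\dots,x_d$ with
$$\frac1d\sum_{i=1}^dP(x_i)=L_d(P)\qquad\text{for all }P\in\mathcal P_n.\tag{2.2}$$

### 2.2 Green functions

Let $\Sigma$ be a finite union of non-degenerate compact intervals, and let $g$ be its Green function. It is continuous, vanishes exactly on $\Sigma$, and equals a constant plus the integral of $\log|z-x|$ against a probability measure on $\Sigma$. Hence $g(x+iy)$ increases with $|y|$, and $g$ is strictly concave on each component of $\mathbb R\setminus\Sigma$.

The only critical points of $g$ are its maximum points $e_j$ in the gaps of $\Sigma$. We put $h_j:=g(e_j)$. The indicator function $\chi_j$ of $\{\operatorname{Re}z<e_j\}$ is holomorphic on $\{g<h_j\}$.

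We write $\Gamma_t:=\{g=t\}$, oriented as the boundary of $\{g<t\}$, and always choose $t>0$ different from the $h_j$. Each component of $\Gamma_t$ is a Jordan curve that is symmetric about $\mathbb R$ and meets $\mathbb R$ twice.

We use three classical facts [Ran, Sections 5.5 and 6.3].

* **(P1)** Every $P\in\mathcal P_n$ satisfies $|P|\le e^{ng}\|P\|_\Sigma$ on $\mathbb C$.
* **(P2)** The Fekete polynomials $T_m\in\mathcal P_m$, normalized by $\|T_m\|_\Sigma=1$, satisfy $\frac1m\log|T_m|-g\to0$ uniformly on $\{g\ge\varepsilon\}$, for each $\varepsilon>0$.
* **(P3)** If $f$ is holomorphic on $\{g<h\}$ and real on $\Sigma$, there are $P_n\in\mathcal P_n$ with $\|P_n-f\|_\Sigma\le e^{-nh+o(n)}$.

### 2.3 Equal-weight quadrature

The first lemma is the degree argument of Bondarenko, Radchenko and Viazovska [BRV]. The second is a form of Kane's criterion [Kan, Proposition 20]. We include the short proofs.

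**Lemma 2.1.** *Let $L$ be a linear functional on $\mathcal P_n$ with $L(1)=1$, and let $X$ be the closed unit ball of $\ker L$ for some norm. Suppose that $x_1,\dots,x_D:X\to\mathbb R$ are continuous and that $\sum_if(x_i(f))>0$ for all $f\in\partial X$. Then for some $f_0\in X$ we have $\frac1D\sum_iP(x_i(f_0))=L(P)$ for all $P\in\mathcal P_n$.*

*Proof.* Fix an inner product on $\ker L$, and let $Y(f)\in\ker L$ represent the functional $P\mapsto\sum_iP(x_i(f))$. On $\partial X$ the inner product of $Y(f)$ and $f$ is positive. So $Y$ has degree one and vanishes at some $f_0$. $\square$

**Lemma 2.2.** *Let $\nu$ be a positive measure on a compact interval $I$ such that $D:=d\cdot\nu(I)$ is a positive integer. Suppose that $d\cdot\nu(P)>\frac12\int_I|P'|\,\mathrm dx$ for every nonzero $P\in\mathcal P_n$ that is non-negative on $I$. Then there are $x_1,\dots,x_D\in I$ with $\frac1d\sum_iP(x_i)=\nu(P)$ for all $P\in\mathcal P_n$.*

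*Proof.* We apply Lemma 2.1 to $L=\nu/\nu(I)$. Let $\nu_f$ be the probability measure on $I$ proportional to $e^{Mf}\mathrm dx$, and let $x_i(f)$ be its quantile of order $(i-\frac12)/D$. Integration by parts gives
$$\sum_if(x_i(f))\ge D\,\nu_f(f)-\tfrac12\int_I|f'|\,\mathrm dx.$$
As $M\to\infty$, we have $\nu_f(f)\to\max_If$ uniformly on $\partial X$. The hypothesis, applied to $P=\max_If-f$, says that the limit of the right-hand side is positive. By compactness, a large $M$ works. $\square$

## 3 The genus expansion to all orders

### 3.1 Gevrey series and Laplace series

Let $f=\sum_kf_k\hbar^k$ be a formal series whose coefficients are holomorphic on an open set. We call it *Gevrey* if on each compact subset $|f_k|\le C^{k+1}k!$ for some $C$.

Gevrey series are closed under sums, products and differentiation. They are also closed under reciprocals when $f_0$ has no zeros, and under logarithms when $f_0=1$. This follows from Cauchy's estimates and the bound $k_1!\cdots k_l!\le k!$, valid for each of the $2^{k-1}$ compositions of $k$.

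Write $f^{[m]}:=\sum_{k\le m}d^{-k}f_k$. On a given compact set, if $m\le cd$ with $c$ small, then $d^{-k}|f_k|\le C2^{-k}$ for $k\le m$. Using also $k!\le m^{k-1}$ for $1\le k\le m$, we get, for Gevrey series $f$ and $\tilde f$,
$$f^{[m]}=f_0+O(1/d),\qquad f^{[m]}\tilde f^{[m]}=(f\tilde f)^{[m]}+O(m2^{-m}).\tag{3.1}$$

Now let $\phi$ be holomorphic near a non-degenerate critical point, with critical value $\phi_*$. Choose a coordinate $v$ in which $\phi=\phi_*-v^2/2$. The *Laplace series* of a holomorphic form $\alpha=\sum_j\alpha_jv^j\,\mathrm dv$ is
$$\langle\alpha\rangle:=\sum_{k\ge0}(2k-1)!!\,\alpha_{2k}\hbar^k.$$
Replacing $v$ by $-v$ changes only its sign. Laplace's method expands $\int e^{d\phi}\alpha$ as $e^{d\phi_*}\sqrt{2\pi/d}\,\langle\alpha\rangle$, with $\hbar=1/d$. Checking on monomials gives the integration by parts rule
$$\langle f\,\mathrm d\phi\rangle=-\hbar\langle\mathrm df\rangle.\tag{3.2}$$

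### 3.2 Analytic continuation

Let $\Omega:=\mathbb C\setminus(\operatorname{supp}\mu\cup Z_\mu)$. The set $Z_\mu$ is bounded and can accumulate only on the support, and $\Omega$ is connected. For $z\in\Omega$, the phase
$$\phi_z(w):=\int_z^w(z-x)G'(x)\,\mathrm dx$$
has a non-degenerate critical point at $w=z$. At this point, the leading coefficient of $\langle\mathrm dG/G\rangle$ has square $G'(z)/G(z)^2=-F'(z)$. We may therefore write
$$\langle\mathrm dG/G\rangle=\sqrt{-F'(z)}\;a(z),\qquad a=1+\sum_{k\ge1}a_k\hbar^k.$$
The series $a$ does not depend on the sign of $v$. Locally $v$ can be chosen holomorphic in $(z,w)$, so Cauchy's estimates show that $a$ is a Gevrey series on $\Omega$.

**Theorem 3.1.** *Every $G_k$ extends holomorphically to $\Omega$. The series $\mathcal G:=\sum_kG_k\hbar^k$ is Gevrey there and satisfies*
$$\mathcal G=G+\hbar\,G_{inf}+\hbar\,(\log a)'=\frac{\langle\mathrm dG\rangle}{\langle\mathrm dG/G\rangle}.\tag{3.3}$$

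The proof uses the saddle point $s=G(z)$ of (2.1), which is also the basis of [CJ]. We need to control the integral only for large $z$.

*Proof.* Take $R$ large and $R\le|z|\le3R$. In (2.1), integrate over $s=G(z)e^{i\theta}$ with $|\theta|\le\pi$. Up to an additive constant, the phase is $f_z(\theta)=zs-\Theta(s)-i\theta$.

Since $\Theta'(s)+1/s$ inverts $G$, we have $f_z'(0)=0$. As $R\to\infty$, $f_z$ tends to $e^{i\theta}-i\theta$ uniformly on a complex neighbourhood of $[-\pi,\pi]$. So for large $R$,
$$\operatorname{Re}\big(f_z(\theta)-f_z(0)\big)\le-\theta^2/10,\qquad|\theta|\le\pi,$$
and Laplace's method applies uniformly in $z$.

Near the saddle, the substitution $s=G(w)$ turns $\mathrm df_z$ into $\mathrm d\phi_z$ and $\mathrm ds/s$ into $\mathrm dG/G$. Writing $p=p_d(\mu)$, we get the asymptotic expansion
$$p(z)\sim c_d\left(\frac{e^{zG(z)-\Theta(G(z))}}{G(z)}\right)^{d}\sqrt{F'(z)}\;a(z),\qquad\hbar=1/d,$$
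with $c_d\neq0$ independent of $z$.

The expression in parentheses has logarithmic derivative $G$. Hence the middle expression in (3.3) is the asymptotic expansion of $p'/(d\,p)$ near $|z|=2R$. So is the last expression, because $p'/d$ is given by (2.1) with an extra factor $s$. The two expressions therefore agree there, and hence on $\Omega$.

By the argument principle, all $d$ roots of $p$ lie in $|z|<2R$ when $d$ is large. On $|z|=2R$ we thus have $p'/(d\,p)=\sum_{n\ge0}m_n(p)z^{-n-1}$, and $m_n(p)=\sum_kd^{-k}\mu_k(x^n)$ once $d\ge n$. Uniqueness of the asymptotic expansion of each Laurent coefficient gives (3.3). $\square$

For the rest of this section and in Section 4, let $\Sigma\supset\operatorname{supp}\mu$ be as in Section 2.2, and put $\gamma:=\sup_{Z_\mu}g$ and $\lambda_j:=\mu(\chi_j)$.

**Corollary 3.2 (Contour formula).** *Fix $t>\gamma$. There are $c,C$ such that, whenever $n\le cd$, some function $W$ holomorphic on $\Omega$ satisfies $\|W'\|_{\Gamma_t}\le C/d$ and*
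$$d\cdot L_d(P)=d\cdot\mu(P)+\frac1{2\pi i}\oint_{\Gamma_t}P\,(G_{inf}+W')\,\mathrm dz\qquad\text{for all }P\in\mathcal P_n.\tag{3.4}$$
*If $t<h_j$, then $b_j:=\frac1{2\pi i}\oint_{\Gamma_t}\chi_j\,(G_{inf}+W')\,\mathrm dz$ is an integer.*

*Proof.* We have $\mu_k(P)=\frac1{2\pi i}\oint_{\Gamma_t}PG_k\,\mathrm dz$, and this vanishes for $k>n$. Take $W=(\log a)^{[n]}$ and use (3.1) and (3.3).

On each component of $\Gamma_t$, the function $\chi_j$ is constant and $W'$ integrates to zero. The term $G_{inf}$ contributes half the winding number of $F'$. Since $F'>0$ at the two real points of the component, the argument of $F'$ changes by a multiple of $2\pi$ along its upper half. By symmetry the lower half contributes the same amount, so the winding number is even. $\square$

## 4 The logarithmic regime

### 4.1 Poles destroy positivity

**Proposition 4.1.** *If $\gamma>0$, then $\limsup_{d\to\infty}N_\mu(d)/\log d\le1/\gamma$.*

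*Proof.* The supremum $\gamma$ is attained at finitely many points of $Z_\mu$. Let $z_0$ be one of them. Since $G'<0$ on $\mathbb R\setminus\operatorname{supp}\mu$ and $G\ne0$ off $\mathbb R$, there are two cases.

* If $z_0$ is real, it is a simple zero of $G$, and $G_{inf}$ has residue $-1$ there.
* If $z_0$ is not real, it is a zero of $G'$ of some order $l$, and $G_{inf}$ has residue $l/2$ at both $z_0$ and $\bar z_0$.

Fix a real polynomial $q$ with $q(z_0)\neq0$ that vanishes at the points of $Z_\mu\setminus\{z_0,\bar z_0\}$ where $g=\gamma$. Put $Q:=T_m\,q\,q_m$. In the first case $q_m=1$. In the second case $q_m\in\mathcal P_1$ is chosen so that $|q_m(z_0)|=1$ and $Q(z_0)$ is purely imaginary. The coefficients of $q_m$ are bounded, so $\|Q\|_\Sigma\le C$.

In both cases the residues of $Q^2G_{inf}$ on $\{g=\gamma\}$ sum to at most $-|Q(z_0)|^2$. By (P2), this equals $-e^{2m\gamma+o(m)}$.

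Fix $\varepsilon\in(0,\gamma/2)$. Choose $0<t'<\gamma<t<\gamma+\varepsilon$ so that no point of $Z_\mu$ has $t'\le g<\gamma$. Take $m=\lceil\log d/(2\gamma-2\varepsilon)\rceil$. In (3.4), move the integral of $Q^2G_{inf}$ from $\Gamma_t$ to $\Gamma_{t'}$. By (P1),
$$d\cdot L_d(Q^2)\le Cd-e^{2m\gamma+o(m)}+Ce^{2mt'}+Ce^{2mt}/d.$$
Since $d$ has order $e^{2m(\gamma-\varepsilon)}$, the right-hand side is negative for large $d$. So (2.2) fails for $P=Q^2$, and $N_\mu(d)<\deg Q^2=2m+O(1)$. Let $\varepsilon\to0$. $\square$

### 4.2 Gaps force nearly integer masses

**Proposition 4.2.** *Suppose that $h_j>\gamma$. For each $\varepsilon>0$ there are $c,C$ such that*
$$\|d\lambda_j\|\le C(d+e^{n\gamma})\,e^{-n(h_j-\varepsilon)}\qquad\text{whenever }n\le\min\{N_\mu(d),cd\}.$$

*Proof.* We drop the index $j$ and prove the bound with $5\varepsilon$ in place of $\varepsilon$. We may assume that $\varepsilon<h/2$ and that $n$ is large and even. Fix $t$ with $\gamma<t<\min\{h,\gamma+\varepsilon\}$, put $M:=d+e^{nt}$, and let $x_1,\dots,x_d$ satisfy (2.2).

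By (P2), $e^{ng}\le e^{\varepsilon n}(1+T_{n/2}^2)$ on $\mathbb R$. Applying (2.2), (3.4) and (P1) to $1+T_{n/2}^2$ gives
$$\sum_ie^{ng(x_i)}\le Ce^{\varepsilon n}M.\tag{4.1}$$

Let $P_k$ be the approximations to $\chi$ given by (P3). We claim that
$$|P_n-\chi|\le Ce^{n(g-h+3\varepsilon)}\qquad\text{on }\mathbb C.\tag{4.2}$$
By (P1), $|P_k-P_{k-1}|\le Ce^{k(g-h+\varepsilon)}$. So $P_k$ converges locally uniformly on $\{g<h-\varepsilon\}$, and the limit is $\chi$ by the identity theorem. Summing over $k>n$ proves (4.2) where $g\le h-2\varepsilon$. Elsewhere, summing over $k\le n$ gives $|P_n|+1\le Cne^{n(g-h+2\varepsilon)}$, which again implies (4.2).

Now combine (2.2) and (3.4) for $P=P_n$, and replace $P_n$ by $\chi$ in each term. By (4.1) and (4.2),
$$\sum_i\chi(x_i)=d\lambda+b+O\big(Me^{-n(h-4\varepsilon)}\big).$$
Both the left-hand side and $b$ are integers. $\square$

*Proof of Theorem 1.1.* For part 1, choose $\Sigma\supset\operatorname{supp}\mu$ that omits a point of $Z_\mu$, and apply Proposition 4.1.

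For part 2, we may assume $Z_\mu=\emptyset$ by part 1. Choose $\Sigma$ to be two intervals with $\lambda_1=\lambda$. Then $\gamma=0$. Apply Proposition 4.2 with $\varepsilon=h_1/2$ and $n=\min\{N_\mu(d),\lfloor cd\rfloor\}$, where we may take $c\le1$. This gives $n\le C\log(d/\|d\lambda\|)$. Since $N_\mu(d)\le d$, we also have $n\ge cN_\mu(d)-1$. $\square$

### 4.3 A matching construction

**Proposition 4.3.** *Let $\mu$ be regular, $\Sigma=\operatorname{supp}\mu$ and $\varepsilon>0$. For all large $n$, the conditions*
$$d\ge e^{n(\gamma+\varepsilon)}\qquad\text{and}\qquad\|d\lambda_j\|/d\le e^{-n(h_j+\varepsilon)}\ \text{ for all }j\tag{4.3}$$
*imply $N_\mu(d)\ge n$.*

*Proof.* We first represent $L_d$ by a positive measure that gives each interval of $\Sigma$ a mass in $\frac1d\mathbb Z$. Fix $t\in(\gamma,\gamma+\varepsilon/2)$ smaller than every $h_j$ that exceeds $\gamma$. Corollary 3.2 applies for large $n$. Put $b_j:=0$ when $h_j\le\gamma$, and let $k_j$ be an integer nearest to $d\lambda_j$.

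On the space of functions $f=P+\sum_jc_j\chi_j$ on $\Sigma$, with $P\in\mathcal P_n$ and $c_j\in\mathbb R$, define
$$\ell(f):=L_d(P)+\frac1d\sum_jc_j(k_j+b_j).$$
Suppose that $\mu(|f|)=1$. On each interval of $\Sigma$, the function $f$ is a polynomial with derivative $P'$. Regularity and Markov's inequality give $\|f\|_\Sigma+\|P'\|_\Sigma\le e^{o(n)}$. By (P1), $|P'|\le e^{ng+o(n)}$ on $\mathbb C$. Integrating $P'$ across the $j$-th gap gives $|c_j|\le e^{nh_j+o(n)}$.

The function $\tilde f:=P+\sum_{h_j>\gamma}c_j\chi_j$ is holomorphic near $\{g\le t\}$, has derivative $P'$, and satisfies $\|\tilde f\|_\Sigma\le e^{n\gamma+o(n)}$. Each point of $\Gamma_t$ is joined to $\Sigma$ within $\{g\le t\}$ by a vertical segment followed by a horizontal one. Hence $\|\tilde f\|_{\Gamma_t}\le e^{nt+o(n)}$. By Corollary 3.2,
$$\ell(f)-\mu(f)=\frac1{2\pi i\,d}\oint_{\Gamma_t}\tilde f\,(G_{inf}+W')\,\mathrm dz+\frac1d\sum_jc_j(k_j-d\lambda_j).$$
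By (4.3), this has modulus at most $e^{-n\varepsilon/2+o(n)}$, which is below $\frac12$ for large $n$.

The Hahn–Banach theorem in $L^1(\mu)$ now gives a real function $w$ with $|w-1|\le\frac12$ such that the measure $\nu:=w\mu$ represents $\ell$. Thus $\nu=L_d$ on $\mathcal P_n$. Since $\nu(1)=1$ and $\nu(\chi_j)\in\frac1d\mathbb Z$, the numbers $d\cdot\nu(I)$, for $I$ an interval of $\Sigma$, are positive integers with sum $d$.

If $P\in\mathcal P_n$ is non-negative on $I$, regularity and Markov's inequality give $\int_I|P'|\,\mathrm dx\le e^{o(n)}\int_IP\,\mathrm d\nu$. Since $d\ge e^{\varepsilon n}$, Lemma 2.2 applies on each $I$. Together, the resulting nodes satisfy (2.2). $\square$

*Proof of Theorem 1.3.* Let $\Lambda(d)$ be the maximum in (1.2). It is bounded, because $\log(d/\|d\lambda_j\|)\ge\log d$. The same inequality shows that $n=\lfloor\log d/(\Lambda(d)+\varepsilon)\rfloor$ satisfies (4.3). Hence $\log d/N_\mu(d)\le\Lambda(d)+\varepsilon+o(1)$ for each $\varepsilon>0$.

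Suppose that the reverse inequality fails. Then, along a subsequence, $\log d/N_\mu(d)\to\alpha$ and $\Lambda(d)\to\Lambda>\alpha$. Proposition 4.1 gives $\alpha\ge\gamma$. So along a further subsequence the maximum is attained by a fixed gap $j$, and $h_j\geq\Lambda>\gamma$.

Choose $\alpha'\in(\alpha,\Lambda)$ and $n=\lfloor\log d/\alpha'\rfloor$. For large $d$ in the subsequence, $n\le N_\mu(d)$ and $e^{n\gamma}\le d$. Proposition 4.2 gives
$$\log(d/\|d\lambda_j\|)\ge n(h_j-\varepsilon)-O(1).$$
Therefore $\Lambda\le\alpha'h_j/(h_j-\varepsilon)$, which is false for small $\varepsilon$. $\square$

## 5 The linear regime

Let $\mu$ be as in Theorem 1.4, let $\Sigma=[-2,2]$, and write $z=\zeta+1/\zeta$. Then $g(z)=\log(1/|\zeta|)$ for $|\zeta|<1$, and $G$ has no zeros off $\Sigma$. Part 1 of Theorem 1.4 is therefore a case of Theorem 1.3.

From now on we assume that $u'$ has no zero in the closed unit disc. We will build real nodes from Hermite polynomials that satisfy (2.2) up to an exponentially small error, and then remove the error. A subscript $\sigma$ marks objects attached to the semicircle law.

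### 5.1 Reduction to the semicircle law

The function $G(z)+\pi\rho(z)\sqrt{z^2-4}$ is bounded near $\Sigma$ and has no jump across it, so it is holomorphic near $\Sigma$. This gives the extension of $u$ across the unit circle, together with
$$u(\zeta)-u(1/\zeta)=2\pi\rho(z)(\zeta-1/\zeta).$$
Since $\rho>0$ and $G(\pm2)\ne0$, the function $u$ has no zero on the circle.

As in work on $\beta$-ensembles [Shc, BFG], we use the increasing map that transports $\mu$ to $\sigma$. Define $\varphi(\theta)$ by
$$\int_0^\theta4\rho(2\cos s)\sin^2s\,\mathrm ds=\frac2\pi\int_0^{\varphi(\theta)}\sin^2s\,\mathrm ds.$$
Both integrands are even and $2\pi$-periodic, have integral one over $[0,\pi]$, and vanish only on $\pi\mathbb Z$, to exactly second order. Taking cube roots at these points shows that $\varphi$ is an odd analytic diffeomorphism of $\mathbb R$. It fixes $\pi\mathbb Z$ and commutes with translation by $2\pi$.

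So $\omega(e^{i\theta}):=e^{i\varphi(\theta)}$ extends conformally to a thin annulus $\mathbb A=\{r_0<|\zeta|<1/r_0\}$, with $\omega(1/\zeta)=1/\omega(\zeta)$. We take $\mathbb A$ so thin that $uu'$ has no zeros in it. Let $U$ be the image of $\mathbb A$ in the $z$-plane, which is the interior of an ellipse.

The function $y(z):=\omega+1/\omega$ is conformal on $U$, is real on $U\cap\mathbb R$, and transports $\mu$ to $\sigma$. Equality of the transported densities reads
$$u(\zeta)-u(1/\zeta)=(\omega-1/\omega)\,y'(z).\tag{5.1}$$
Hence $J:=G-y'\,(G_\sigma\circ y)=u-\omega y'$ is invariant under $\zeta\mapsto1/\zeta$, and extends holomorphically to $U$.

**Lemma 5.1 (Connection formula).** *There are Gevrey series $A,B$ on $U$, real on $U\cap\mathbb R$, such that $A_0$ and $B_0$ have no common zero and the following holds on $U\setminus\Sigma$. The series $\mathcal R:=A+B\,(\mathcal G_\sigma\circ y)$ has a zero-free leading coefficient, and*
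$$\mathcal G=J+y'\,(\mathcal G_\sigma\circ y)+\hbar\,\mathcal R'/\mathcal R.\tag{5.2}$$

*Proof.* We start from
$$\mathcal R:=\left(\frac{F'(z)}{F_\sigma'(y)}\right)^{1/2}\frac{a(z)}{a_\sigma(y)},\qquad\text{where}\quad\frac{F'(z)}{F'_\sigma(y)}=\frac{\zeta^2u'(\zeta)}{u(\zeta)^2}\cdot\frac{1-\omega^2}{1-\zeta^2}.$$
Identity (5.2) follows from (3.3). It remains to write $\mathcal R$ in the stated form.

*Step 1: Away from the edges.* The last quotient is holomorphic and zero-free on $\mathbb A$. As functions of $\zeta$ and $\omega$ respectively, $F'$ and $F'_\sigma$ have holomorphic square roots on the unit disc, equal to $1$ at the origin. So $\mathcal R_0$ is holomorphic and zero-free on all of $\mathbb A$.

Substitute $w=\xi+1/\xi$ in the phase for $\mu$, and $w=\eta+1/\eta$ in the phase for $\sigma$. The phases become functions $\Phi$ and $\Phi_\sigma$ with
$$\mathrm d\Phi=(z-\xi-1/\xi)\,u'(\xi)\,\mathrm d\xi,\qquad\mathrm d\Phi_\sigma=(y(z)-\eta-1/\eta)\,\mathrm d\eta.$$
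The critical points $\xi=\zeta$ and $\eta=\omega$ are non-degenerate for every $\zeta\in\mathbb A\setminus\{\pm1\}$. Their Laplace series continue $\mathcal R$ and $\mathcal G_\sigma\circ y$ to Gevrey series on this set. There
$$\mathcal R=\pm\frac{\langle\mathrm du/u\rangle}{\langle\mathrm d\eta/\eta\rangle},\qquad\mathcal G_\sigma\circ y=\frac{\langle\mathrm d\eta\rangle}{\langle\mathrm d\eta/\eta\rangle}=\omega+O(\hbar).\tag{5.3}$$

Impose $\mathcal R=A+B\,(\mathcal G_\sigma\circ y)$ at both $\zeta$ and $1/\zeta$. The determinant of this linear system has leading coefficient $\pm(\omega-1/\omega)\neq0$. Its unique solution is invariant under $\zeta\mapsto1/\zeta$ and compatible with complex conjugation. This defines $A$ and $B$ as Gevrey series on $U\setminus\{\pm2\}$, real on the real axis.

*Step 2: The edges are removable.* We treat $z=2$, the other edge being identical. At $z=2$, both phases have a critical point at $1$ with vanishing second and nonzero third derivative. The mixed derivatives $\partial_z\partial_\xi\Phi$ and $\partial_z\partial_\eta\Phi_\sigma$ are nonzero there.

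Under these conditions, the Chester–Friedman–Ursell theorem [CFU] provides a local coordinate $s$, depending holomorphically on $z$, in which the phase is $s^3/3-Y(z)s$ plus a function of $z$. The square of the difference of the two critical values is then $\frac{16}9Y(z)^3$.

For our two phases, the differences of critical values vanish at $z=2$, and their $z$-derivatives are the two sides of (5.1). So these differences agree. After multiplying one coordinate $s$ by a cube root of unity, the two functions $Y$ agree as well.

We obtain a change of variable $\xi\mapsto\eta$, holomorphic in $z$ near $2$, that turns $\Phi$ into $\Phi_\sigma$ plus a function of $z$. It sends $\zeta$ to $\omega$. Indeed, sending $\zeta$ to $1/\omega$ would reverse the sign of the difference of critical values, which is nonzero for $z\neq2$ near $2$.

In the new variable, $\mathrm du/u=b(z,\eta)\,\mathrm d\eta/\eta$, with $b$ holomorphic near $(2,1)$. We now follow Bleistein's reduction [Ble]. Weierstrass division gives
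$$b=\tilde A_0(z)+\tilde B_0(z)\eta+(y\eta-\eta^2-1)f(z,\eta),$$
with all three new functions holomorphic. By (3.2),
$$\langle b\,\mathrm d\eta/\eta\rangle=\tilde A_0\langle\mathrm d\eta/\eta\rangle+\tilde B_0\langle\mathrm d\eta\rangle-\hbar\langle(\eta\,\partial_\eta f)\,\mathrm d\eta/\eta\rangle.$$
Iterating on the last term gives $\langle\mathrm du/u\rangle=\tilde A\langle\mathrm d\eta/\eta\rangle+\tilde B\langle\mathrm d\eta\rangle$, where each coefficient of $\tilde A$ and $\tilde B$ is holomorphic at $z=2$.

By (5.3), $\mathcal R=\pm(\tilde A+\tilde B\,(\mathcal G_\sigma\circ y))$ on a punctured neighbourhood of $\zeta=1$. The sign is constant because $\mathcal R_0$ is continuous and zero-free. Uniqueness in Step 1 gives $(A,B)=\pm(\tilde A,\tilde B)$.

Thus all coefficients of $A$ and $B$ are holomorphic on $U$. The maximum principle extends the Gevrey bounds across $\pm2$. Finally, $A_0+B_0\omega=\mathcal R_0$ has no zeros in $\mathbb A$, so $A_0$ and $B_0$ have no common zero. $\square$

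### 5.2 Real nodes

**Lemma 5.2 (Approximate quadrature).** *There are $c_1>0$ and a non-degenerate interval $I\subset(-2,2)$ such that, for all large $d$, some $x_1,\dots,x_d\in[-3,3]$ satisfy*
$$\Big|\frac1d\sum_iP(x_i)-L_d(P)\Big|\le e^{-c_1d}\|P\|_\Sigma\qquad\text{whenever }\deg P\le c_1d,\tag{5.4}$$
*and every subinterval of $I$ of length $1/(c_1d)$ contains some $x_i$.*

*Proof.* Let $H=p_d(\sigma)$ be the rescaled Hermite polynomial, and let $G_H=H'/(d\,H)$. The zeros of $H$ are simple, lie in $(-2,2)$ and have limiting distribution $\sigma$. On compact subintervals of $(-2,2)$, their spacing is $O(1/d)$ [Sze, Chapter VI].

Let $m=\lfloor cd\rfloor$ with $c$ small, and put
$$\Psi(z):=A^{[m]}(z)\,H(y(z))+\frac1dB^{[m]}(z)\,H'(y(z)).$$
Our nodes will be the zeros of $\Psi$ near $\Sigma$. After shrinking $U$, we have $|\operatorname{Im}z|\le C|\operatorname{Im}y(z)|$ on $U$. By (3.1), we may also assume that $A^{[m]}\to A_0$ and $B^{[m]}\to B_0$ uniformly on $U$, together with their derivatives.

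*Step 1: The zeros near $\Sigma$ are real.* For large $d$ we have, on $U$,
$$\max\{|A^{[m]}|,|B^{[m]}|\}\ge1/C,\qquad\big|\operatorname{Im}\big(A^{[m]}\overline{B^{[m]}}\big)\big|\le C|\operatorname{Im}z|.$$
At a non-real zero of $\Psi$ we have $A^{[m]}+B^{[m]}G_H(y)=0$. Dividing by the larger coefficient shows that one of the functions $\psi\in\{-G_H,1/G_H\}$ satisfies
$$\operatorname{Im}\psi(y)/\operatorname{Im}y\le C_0,\tag{5.5}$$
where $C_0$ depends only on $A_0$, $B_0$, the map $y$ and $U$.

Both choices of $\psi$ map the upper half-plane to itself. By the Nevanlinna representation, $\operatorname{Im}\psi(s+it)/t$ is non-increasing in $t>0$. Suppose that $|\operatorname{Re}y|\le2+\delta$ and $0<|\operatorname{Im}y|\le\delta$, with $\delta>0$ fixed. Compare with height $\delta$, and use $G_H\to G_\sigma$ and $1/G_\sigma(y)=y-G_\sigma(y)$. Uniformly in such $y$, this gives
$$\frac{\operatorname{Im}\psi(y)}{\operatorname{Im}y}\ge\int\frac{\mathrm d\sigma(x)}{(\operatorname{Re}y-x)^2+\delta^2}-o(1).$$
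The interval of radius $2\delta$ around $\operatorname{Re}y$ has $\sigma$-mass at least a constant times $\delta^{3/2}$. So the integral is at least a constant times $\delta^{-1/2}$, which contradicts (5.5) for small $\delta$.

Hence there is $\tau>0$, independent of $c$, such that $\{g\le2\tau\}\subset U$ and, for large $d$, all zeros of $\Psi$ in this set lie in $[-3,3]$.

*Step 2: The quadrature.* Choose $\tau'>0$ so that $y$ maps $\{\tau/2\le g\le2\tau\}$ into $\{g\ge2\tau'\}$. Now fix $c$ small enough for (3.1) to apply on the compact sets used below.

The function $G_H-\mathcal G_\sigma^{[m]}$ is holomorphic off $\Sigma$ and uniformly bounded on $\Gamma_{\tau'}$. It vanishes to order at least $m$ at infinity, by the moment-cumulant formula. By the Schwarz lemma it is $O(e^{-m\tau'})$ on $\{g\ge2\tau'\}$.

So on $\{\tau/2\le g\le2\tau\}$, the function
$$R_d:=\frac{\Psi}{H\circ y}=A^{[m]}+B^{[m]}\,(G_H\circ y)$$
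differs from $\mathcal R^{[m]}$ by an exponentially small amount, and tends to the zero-free function $\mathcal R_0$. Multiply (5.2) by $\mathcal R$, truncate using (3.1), and divide by $R_d$. On $\Gamma_\tau$ we get, for some $c'>0$,
$$\frac1d\frac{\Psi'}{\Psi}=y'\,(G_H\circ y)+\frac1d\frac{R_d'}{R_d}=\mathcal G^{[m]}-J+O(e^{-c'd}).$$

Integrate this against $P\in\mathcal P_n$, with $n\le m$. The term $J$ contributes nothing. Since $Z_\mu=\emptyset$, the term $\mathcal G^{[m]}$ contributes $L_d(P)$. By (P1), the zeros $x_i$ of $\Psi$ inside $\Gamma_\tau$, counted with multiplicity, satisfy
$$\frac1d\sum_iP(x_i)=L_d(P)+O\big(e^{n\tau-c'd}\|P\|_\Sigma\big).$$
Taking $P=1$ shows that there are exactly $d$ of them. This gives (5.4) for small $c_1$.

*Step 3: Spacing.* Choose a compact interval $I\subset(-2,2)$ on which one of $B_0,A_0$ has no zeros. In the first case, $\Psi$ alternates in sign at consecutive zeros of $H\circ y$ in $I$. In the second case, it alternates at consecutive zeros of $H'\circ y$. Both sets of points have spacing $O(1/d)$, so the last claim holds after decreasing $c_1$. $\square$

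*Proof of Theorem 1.4, part 2.* Let $n=\lfloor c_2d\rfloor$, where $c_2\le c_1$ is small, and take the nodes of Lemma 5.2. Divide $I$ into $2n$ equal parts and choose a node in every second part. The $j$-th and $k$-th chosen nodes are at distance at least $|j-k|\,|I|/(2n)$. Lagrange interpolation at these $n$ nodes gives, for $Q\in\mathcal P_{n-1}$,
$$\|Q\|_{[-4,4]}\le\frac{(24n/|I|)^{n-1}}{(n-1)!}\max_i|Q(x_i)|\le C_1^n\max_i|Q(x_i)|,$$
where $C_1$ depends only on $|I|$.

Give $\ker L_d\subset\mathcal P_n$ the norm $\|f'\|_{[-4,4]}$, and put $x_i(f):=x_i+n^{-2}f'(x_i)$. If $f$ has norm one, Markov's inequality gives $|f''|\le n^2$ on $[-4,4]$. By Taylor's formula, and (5.4) applied to $f-f(0)$,
$$\sum_if(x_i(f))\ge\sum_if(x_i)+\frac1{2n^2}\sum_if'(x_i)^2\ge-2de^{-c_1d}+\frac{C_1^{-2n}}{2n^2}.$$
This is positive when $c_2$ is small and $d$ is large. Lemma 2.1 now gives (2.2), so $N_\mu(d)\ge n$. Since $N_\mu(d)\ge1$ always, decreasing the constant covers the remaining degrees. $\square$

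## 6 Real-rooted limits and examples

### 6.1 Real-rooted limits

*Proof of Corollary 1.2.* For $d\in S$ we have $N_\mu(d)=d$. Theorem 1.1 then gives $Z_\mu=\emptyset$ and $\|d\lambda\|\le de^{-d/C}$. If $S=\mathbb N$, a gap mass would satisfy $0<\|\lambda\|\le\|d\lambda\|+\|(d+1)\lambda\|\to0$, which is impossible.

By Hurwitz's theorem, the measures for which $G'$ has a non-real zero form a weakly open set. If $\mu$ consists of $k\ge2$ atoms, the numerator of $-G'$ has degree $2k-2$ and is positive on $\mathbb R$, so it has non-real zeros. This open set is therefore dense, and it contains no compactly supported real-rooted limit. $\square$

### 6.2 Examples

**Example 6.1 (A transition in the quartic family).** For $-\frac13<\beta\le1$, let $\mu$ have density
$$\frac1{2\pi}(1-\beta+\beta x^2)\sqrt{4-x^2},\qquad|x|\le2.$$
Then $u(\zeta)=\zeta+\beta\zeta^3$ and $u'(\zeta)=1+3\beta\zeta^2$. Theorems 1.3 and 1.4 give
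$$N_\mu(d)\ge c(\beta)\,d\quad\text{if }|\beta|<\tfrac13,\qquad\qquad N_\mu(d)\sim\frac{2\log d}{\log(3\beta)}\quad\text{if }\tfrac13<\beta\le1.$$
As $\beta$ passes $\frac13$, the density stays positive and analytic in the interior, with square-root edges. The drop from $d$ to $\log d$ comes from a pair of critical points of $G$ emerging from the cut.

**Example 6.2 (An irrational gap mass).** Let $\pi_\lambda$ be the Marchenko–Pastur law with all free cumulants equal to $\lambda$. Let $\sigma_\varepsilon$ be the centered semicircle law of variance $\varepsilon^2$, with $\varepsilon=1/100$, and put $\nu_\lambda:=\pi_\lambda\boxplus\sigma_\varepsilon$.

For $\lambda\in[\frac14,\frac12]$, the measure $\pi_\lambda$ has mass $1-\lambda$ at $0$ and the rest of its mass to the right of $0.08$. Adding a self-adjoint operator of norm $0.02$ keeps this gap open and preserves the traces of the two spectral projections. So $1-\lambda$ is a gap mass of $\nu_\lambda$.

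We claim that there is $C_2$ such that $p_d(\nu_\lambda)$ is real-rooted whenever $\|d\lambda\|\le e^{-C_2d}$. Let $\lambda_0\in[0,1]$ be a multiple of $1/d$ nearest to $\lambda$, and put
$$q:=p_d(\nu_{\lambda_0})=p_d(\pi_{\lambda_0})\boxplus_dp_d(\sigma_\varepsilon).$$
The factors are real-rooted Laguerre and Hermite polynomials [AGVP, Section 2.2] with uniformly bounded roots. So $q$ is real-rooted with uniformly bounded roots [MSS].

By Sturm comparison, the roots of the Hermite factor are at least $\varepsilon/d$ apart. Equivalently, this factor interlaces its translate by $\varepsilon/d$. Convolution with a real-rooted polynomial commutes with translations. It is linear and preserves real-rootedness, so it preserves interlacing by the Hermite–Kakeya–Obreschkoff theorem. The roots of $q$ are therefore also at least $\varepsilon/d$ apart.

Consider the midpoints between consecutive roots of $q$, together with the two points at distance one outside the extreme roots. At these $d+1$ points, $q$ alternates in sign and
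$$|q|\ge\Big(\frac\varepsilon{2d}\Big)^d\min_{0\le k\le d}k!\,(d-k)!\ge e^{-Cd}.$$
For $\nu_\lambda$ we have $\Theta(s)=-\lambda\log(1-s)+\varepsilon^2s^2/2$. Formula (2.1) on $|s|=\frac12$ gives $|p_d(\nu_\lambda)-q|\le e^{Cd}|\lambda-\lambda_0|$ at the same points. For large $C_2$, the signs of $p_d(\nu_\lambda)$ therefore alternate too, which proves the claim.

Finally, choose $\lambda\in[\frac14,\frac12]$ by its continued fraction. For large $k$, take the $(k+1)$-st partial quotient to be $\lceil e^{C_2d_k}\rceil$, where $d_k$ is the denominator of the $k$-th convergent. Since $1/(2d_{k+1})<\|d_k\lambda\|<1/d_{k+1}$, we get
$$e^{-2C_2d_k}\le\|d_k\lambda\|\le e^{-C_2d_k}\qquad\text{for all large }k.$$
Let $S$ consist of these $d_k$. Then $\nu_\lambda$ is an $S$-real-rooted limit with an irrational gap mass, and the exponential order in Corollary 1.2 is attained.

## References

[AGVP] O. Arizmendi, J. Garza-Vargas and D. Perales, *Finite free cumulants: multiplicative convolutions, genus expansion and infinitesimal distributions*, Trans. Amer. Math. Soc. 376 (2023); arXiv:2108.08489.

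[AP] O. Arizmendi and D. Perales, *Cumulants for finite free convolution*, J. Combin. Theory Ser. A 155 (2018).

[APV] O. Arizmendi, D. Perales and J. Vazquez-Becerra, *Finite-free convolution: infinitesimal distributions*, arXiv:2505.01705.

[BFG] F. Bekerman, A. Figalli and A. Guionnet, *Transport maps for β-matrix models and universality*, Comm. Math. Phys. 338 (2015).

[Ble] N. Bleistein, *Uniform asymptotic expansions of integrals with many nearby stationary points and algebraic singularities*, J. Math. Mech. 17 (1967).

[BRV] A. Bondarenko, D. Radchenko and M. Viazovska, *Optimal asymptotic bounds for spherical designs*, Ann. of Math. 178 (2013).

[Cam] A. Campbell, *Free infinite divisibility, fractional convolution powers, and Appell polynomials*, arXiv:2412.20488.

[CFU] C. Chester, B. Friedman and F. Ursell, *An extension of the method of steepest descents*, Proc. Cambridge Philos. Soc. 53 (1957).

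[CJ] A. Campbell and J. Jalowy, *Pólya–Schur problems and free probability*, arXiv:2605.31356.

[GP] S. Gilboa and R. Peled, *Chebyshev-type quadratures for doubling weights*, Constr. Approx. 45 (2017); arXiv:1507.01505.

[Kan] D. M. Kane, *Small designs for path-connected spaces and path-connected homogeneous spaces*, Trans. Amer. Math. Soc. 367 (2015).

[KM] A. B. J. Kuijlaars and K. T.-R. McLaughlin, *Asymptotic zero behavior of Laguerre polynomials with negative parameter*, Constr. Approx. 20 (2004).

[MSS] A. W. Marcus, D. A. Spielman and N. Srivastava, *Finite free convolutions of polynomials*, Probab. Theory Related Fields 182 (2022).

[Ran] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[Shc] M. Shcherbina, *Change of variables as a method to study general β-models: bulk universality*, J. Math. Phys. 55 (2014).

[Sze] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
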